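\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false]{hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rem}[lem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Price of a Small Modulus in\\ Federated Learning with Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure aggregation adds the clients' messages modulo $m=2^B$. We ask whether a
smaller modulus can be compensated by longer messages, and we determine the
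exchange rate. Suppose that $n$ clients hold vectors in the unit ball of $\R^d$
and that the server must estimate their sum with the error of central
$\frac12\varepsilon^2$-concentrated differential privacy. For $\varepsilon\le1$
and $m\le n$, whenever this error is nontrivial, the optimal one-round
communication is
\[
\tilde\Theta\left(d+\frac{\min\{nd,\;n^2\varepsilon^2\}}{m^2}\right)
\]
bits per client, up to factors polylogarithmic in $n$ alone. The critical modulus
is therefore $\min\{\sqrt n,\,n\varepsilon/\sqrt d\}$, and below it the cost
grows at the rate of a factor of four per bit of width removed. The lower bound
allows arbitrary encoders, decoders and shared randomness, and it exceeds earlier
bounds by a factor of up to $\tilde\Omega(n)$. Its proof uses the entropic
polynomial Freiman--Ruzsa theorem to bound the mixing time of an arbitrary random
walk on $\Z_m^D$.
\end{abstract}

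\tableofcontents

\section{Introduction}

Federated learning needs sums of real vectors, whereas secure aggregation
(SecAgg) \cite{Bon17} supplies sums in a finite group. Kairouz, Liu, and Steinke
\cite{KLS21} bridged this gap with the distributed discrete Gaussian mechanism.
It works over $\Z_m^d$ and attains the error of central differential privacy (DP)
once the modulus reaches
\begin{equation}\label{eq:kls}
\tilde O\left(n+\sqrt{\varepsilon^2n^3/d}+\sqrt d/\varepsilon\right).
\end{equation}
In their experiments $m=2^B$, and accuracy deteriorates when the bit-width $B$ is
too small. They close by asking for a lower bound on $m$, or a better mechanism.

Nothing obliges a client to send exactly $d$ coordinates, however. Without
aggregation, one wide word can be replaced by a few narrow words at no cost.
Under aggregation the carries between these words are lost, but one may hope that
a better encoding, acting on all the coordinates together, repairs the loss
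cheaply. The known general lower bounds \cite{CCKS22} leave this possibility open,
since they depend only on the cardinality of the group. They do not distinguish
$\Z_{2^{16}}^{d}$ from $\Z_2^{16d}$.

We show that no cheap repair exists. Up to logarithmic factors, the modulus can be
lowered for free to $\min\{\sqrt n,n\varepsilon/\sqrt d\}$, which is at most the
square root of \eqref{eq:kls}. Below that point every protocol pays in proportion
to $1/m^2$.

\paragraph{Organization}
The rest of this section states the results and discusses earlier work.
Section~\ref{sec:prelim} sets up the entropy calculus. Section~\ref{sec:mix}
proves the mixing theorem, and Section~\ref{sec:lower} derives the lower bound
from it. Section~\ref{sec:upper} analyzes the matching mechanism.
Section~\ref{sec:conclusion} lists what remains open.

\subsection{Main Results}\label{sec:main}

Client $i\in[n]$ holds $x_i\in\R^d$ with $\|x_i\|_2\le1$. A \emph{protocol over}
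a finite abelian group $G$ has client $i$ compute a message $z_i\in G$ from $x_i$.
The server receives $\bar z=\sum_iz_i$ and computes an estimate $\tilde A(x)$ from
it. The encoders may differ between clients. All parties may use private or shared
randomness that is independent of the inputs. We say that $G$ has \emph{modulus}
$m$ if $mG=0$; the main example is $G=\Z_m^D$, with $D$ unrestricted. We measure
three things.
\begin{itemize}
\item \textbf{Privacy:} the protocol is $\frac12\varepsilon^2$-concentrated DP
\cite{BS16} if replacing one input changes the law of $\bar z$ by at most
$\frac12\varepsilon^2\alpha$ in R\'enyi divergence of order $\alpha$, for every
$\alpha>1$ and every value of the shared randomness.
\item \textbf{Accuracy:} the \emph{error} is
$\sup_x\E\|\tilde A(x)-\sum_ix_i\|_2^2$. The central Gaussian mechanism has error
$\Theta(d/\varepsilon^2)$, and always answering zero has error $n^2$.
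\item \textbf{Communication:} each client sends $\log|G|$ bits.
\end{itemize}
Throughout, $\log$ is binary. The letters $c$ and $C$ denote positive absolute
constants that may change from line to line.

\paragraph{Lower Bound}
Our main theorem requires accuracy alone.

\begin{thm}[Communication at a Given Modulus]\label{thm:lower}
Let $m\ge2$ be a power of two and let $G$ have modulus $m$. Suppose that a
protocol over $G$ has error at most $\mathcal E$, where $0<\mathcal E\le n^2/8$.
Let $k=\min\{n,\lfloor n^2/(8\mathcal E)\rfloor\}$. Then
\[
\log|G|\;\ge\;c\cdot d\cdot\max\left\{1,\;\frac{k}{m^2\log^9(2k)}\right\}.
\]
\end{thm}

For example, an XOR aggregator that achieves error $O(n)$ needs
$\tilde\Omega(nd)$ bits from each client. Up to logarithms, this is the cost of
reserving a separate part of the message for every client.

The source of the factor $m^2$ is easy to describe. A counter modulo $m$ becomes
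nearly uniform after about $m^2$ random bits have been added to it, so it can serve
only about $m^2$ clients. The difficulty is that a general encoder has no
counters. It may map $\R^d$ into $G$ in any way, and mixing the input coordinates
together does help a little (Remark~\ref{rem:joint}). We prove that for any
encoders there is a subgroup $V\le G$ with two properties. Along $V$, the sum of
half of the messages is already nearly uniform. Modulo $V$, the entropies of the
individual messages add up to only $\tilde O(m^2\log|G|)$.

\paragraph{Matching Mechanism}
Algorithms~\ref{alg:client} and~\ref{alg:server} attain the bound with privacy.
They reduce the task to counting bits. A count is represented by that number of
independent random \emph{tokens} in $\Z_m^{D_0}$. The sum of the tokens usually
determines their number, and it reveals nothing else about the inputs. In the
algorithms, $\mathrm{NB}(r,\theta)$ is the law on $\{0,1,2,\dots\}$ with mass
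proportional to $\binom{j+r-1}{j}\theta^j$ at $j$.

\begin{algorithm}[t]
\caption{Client Procedure}\label{alg:client}
\begin{algorithmic}
\STATE \textbf{Input:} $x_i\in\R^d$ with $\|x_i\|_2\le1$.
\STATE \textbf{Parameters:} $\Phi,K_0$ from Theorem~\ref{thm:kashin}; tokens from
Lemma~\ref{lem:tokens}; $n'=\lceil n/2\rceil$; a large absolute constant $C_1$; and
for $b\ge1$,
\[
\eta_b=\frac{2^{-b/2}\varepsilon}{C_1\sqrt d},\qquad p_b=\min\{1,n\eta_b^2\},
\qquad \pi_b=\Big(1-\frac1n\Big)p_b,\qquad \tau_b=\frac{\eta_b}{p_b}.
\]
\STATE Find $y\in[0,1]^{2d}$ with $x_i=\frac{K_0}{\sqrt d}\Phi(2y-\mathbf 1)$.
Expand $y_j=\sum_{b\ge1}2^{-b}y_{j,b}$ in binary.
\FOR{each $j\in[2d]$ and each $b\ge1$ with $n\eta_b\ge1$}
\STATE Draw independently $\zeta\sim\mathrm{Bernoulli}(\pi_b)$,
$N^+,N^-\sim\mathrm{NB}(1/n',e^{-\tau_b})$, and
$N^0\sim\mathrm{Poisson}\big((\ln n)^2/(n'\tau_b^2)\big)$.
\STATE Fill block $(j,b,+)$ with the sum of $\zeta y_{j,b}+N^++N^0$ fresh tokens.
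\STATE Fill block $(j,b,-)$ with the sum of $N^-+N^0$ fresh tokens.
\ENDFOR
\STATE \textbf{Output:} the concatenation $z_i\in\Z_m^D$ of the blocks.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Server Procedure}\label{alg:server}
\begin{algorithmic}
\STATE \textbf{Input:} $\bar z=\sum_iz_i\in\Z_m^D$.
\STATE Decode the number of tokens $\hat T^\pm_{j,b}$ in each block
(Lemma~\ref{lem:tokens}).
\STATE Let $\hat y_{j,b}$ be $(\hat T^+_{j,b}-\hat T^-_{j,b})/\pi_b$ clipped to
$[0,n]$. Let $\hat y_j=\sum_{b:\,n\eta_b\ge1}2^{-b}\hat y_{j,b}$.
\STATE \textbf{Output:} $\frac{K_0}{\sqrt d}\Phi(2\hat y-n\mathbf 1)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[A Private Mechanism for Every Even Modulus]\label{thm:upper}
Let $n\ge2$, $d\ge1$, $0<\varepsilon\le1$, and let $m\ge2$ be even.
Algorithms~\ref{alg:client} and~\ref{alg:server} form a
$\frac12\varepsilon^2$-concentrated DP protocol over $\Z_m^D$ with error at most
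$C_0d/\varepsilon^2$, where $C_0$ is an absolute constant and
\[
D\le C\left(d\log^2n+\frac{\min\{nd,\,n^2\varepsilon^2\}}{m^2}\log^6n\right).
\]
It uses no shared randomness. The same privacy guarantee holds for the sum of the
messages of any $\lceil n/2\rceil$ or more clients.
\end{thm}

Taking $\mathcal E=Kd/\varepsilon^2$ in Theorem~\ref{thm:lower} gives the
trade-off.

\begin{cor}[Optimal Trade-off]\label{cor:main}
Fix a constant $K\ge C_0$. Let $\varepsilon\le1$ and $n^2\varepsilon^2\ge8Kd$, and
let $m\in[2,n]$ be a power of two. Among $\frac12\varepsilon^2$-concentrated DP
protocols with modulus $m$ and error at most $Kd/\varepsilon^2$, the least
communication is
\[
\tilde\Theta\left(d\cdot\Big(1+\frac{m_*^2}{m^2}\Big)\right),
\qquad\text{where}\quad
m_*:=\min\Big\{\sqrt n,\;\frac{n\varepsilon}{\sqrt d}\Big\}.
\]
Here $\tilde\Theta$ hides only powers of $\log n$ and constants depending on $K$.
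\end{cor}

Thus the least power-of-two modulus that allows central accuracy with
$\tilde O(d)$ coordinates is $\tilde\Theta(m_*)$. This answers the question of
\cite{KLS21} when the dimension may grow by a polylogarithmic factor. If one
insists on $D=d$, we obtain only the lower bound $m\ge\tilde\Omega(m_*)$.
The results are asymptotic. The constant $c$ in Theorem~\ref{thm:lower} is very
small, and Theorem~\ref{thm:upper} improves on the modulus of \cite{KLS21}, not on
its total number of bits.

\subsection{Related Work}\label{sec:related}

\paragraph{Distributed DP with SecAgg}
Alternatives to the discrete Gaussian include the binomial \cite{ASYKM18}, Skellam
\cite{AKL21}, Skellam mixture \cite{Bao22}, and Poisson binomial \cite{COK22}
mechanisms. All of them choose the modulus large enough to hold a coordinate of the
sum. Small moduli can be attractive to the cryptographic layer. For instance, the
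overhead of the code-based SecAgg of Bitzer et al.\ \cite{BELW26} grows with the
field size, and they combine several small fields by the Chinese remainder theorem.
In our terminology such a product has a large modulus. Theorem~\ref{thm:lower}
shows that repeating one small power of two cannot have the same effect.

\paragraph{Lower Bounds}
The closest result is that of Chen, Choquette-Choo, Kairouz, and Suresh
\cite{CCKS22}. Treating $\bar z$ as a compressed description of the sum, they prove
$\log|G|\ge\Omega(d\log(n^2/\mathcal E))$, with a further bound for unbiased
estimators. Azimi-Abarghouyi \cite{Azi26} shows that exact recovery needs a modulus
of order $\sqrt n$ when each digit is exposed through a single modular sum, and
explicitly excludes joint encodings. The case $d=1$, $m=2$ of our problem is a
question about linear sketches over $\F_2$ \cite{KMSY18}, which elementary linear
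algebra answers (Remark~\ref{rem:joint}). Hosseini, Lovett, and Yaroslavtsev
\cite{HLY19} study sketches over groups of bounded exponent. Our encoders are
additive across clients but need not be linear within a client.

\paragraph{Entropy and Additive Combinatorics}
We use the theorem of Gowers, Green, Manners, and Tao \cite{GGMT25}. The sum and
fibre operations, and the four-variable argument in Step~1 of
Proposition~\ref{prop:extremal}, are adapted from their proof. Iterating the two
operations gives Ar{\i}kan's polarization process \cite{Ari09}; Abbe, Sandon,
Shashkov, and Viazovska \cite{ASSV24} also connect polarization with
Freiman--Ruzsa theory. Cohen and Zakharov \cite{CZ25} find subspace structure in
$\F_2^r$ under only moderate doubling, and Park \cite{Par26} sharpens the
quantitative dependence. Proposition~\ref{prop:extremal}(a) is a tool of the same
family. To obtain the factor $m^2$ we also need its dual, part~(b), together with
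Lemma~\ref{lem:half}. That lemma is a variant of an observation of Green, Manners,
and Tao \cite{GMT23}: over $\Z^r$, doubling controls the entropy modulo two.

\paragraph{Counting in the Shuffled Model}
The noise in Algorithm~\ref{alg:client} follows Ghazi, Kumar, Manurangsi, and Pagh
\cite{GKMP20}. The idea of occasionally dropping the input is from \cite{GKM24},
and the digit-by-digit treatment of real numbers is from \cite{GGK20}. We add a
concentrated DP analysis with subsampling, and the encoding modulo $m$. Kashin's
representation is used as in \cite{COK22}.

\section{Preliminaries}\label{sec:prelim}

We write $\HH$ and $\II$ for Shannon entropy and mutual information, in bits. For a
subgroup $V\le G$, let $U_V$ be uniform on $V$. Let $2G=\{2g:g\in G\}$ and
$G[2]=\{g\in G:2g=0\}$.

\begin{defn}[Sources]
A \emph{source} on $G$ is a $G$-valued random variable $X$ together with finitely
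supported side information $u$. Its entropy is $h(X):=\HH(X\mid u)$, and
$\gap(X):=\log|G|-h(X)$. Sources that are added or subtracted are taken to be
independent, and all their side information is kept. For independent copies
$X_1,\dots,X_j$ of $X$ and a subgroup $V$, we define the following sources.
\begin{itemize}
\item The \emph{sum} $X^{*j}$ is $X_1+\dots+X_j$.
\item The \emph{fibre} $X^{\wedge j}$ is $X_1$, with the differences
$X_2-X_1,\dots,X_j-X_1$ added to the side information of the copies.
\item The \emph{quotient} $X/V$ is $X\bmod V$, a source on $G/V$.
\item The \emph{restriction} $X_V$ is $X$, with $X\bmod V$ added to the side
information and a coset representative subtracted. It is a source on $V$.
\item $X^\pm$ is $X$ times a uniform sign, which is added to the side information.
\end{itemize}
\end{defn}

Only the distribution of the conditional law of $X$ given $u$, up to translation,
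will matter, and we identify sources that agree in this sense. A source is
\emph{symmetric} if $-X=X$. The source $X^\pm$ is symmetric, and sums, fibres and
quotients preserve symmetry. For two sources we put
\[
J(Y;X):=h(X+Y)-h(X)=\II(Y;X+Y\mid\text{side information})\in[0,\log|G|].
\]
This is the information about a signal $Y$ that survives the noise $X$.

\begin{lem}[Entropy Calculus]\label{lem:calc}
The following hold for sources on $G$ and subgroups $V$.
\begin{itemize}
\item \textbf{Chain rules:} $h(X)=h(X/V)+h(X_V)$,\ \ $h(X+U_V)=h(X/V)+\log|V|$,
and $h(X^{\wedge2})=2h(X)-h(X_1-X_2)$.
\item \textbf{Fibres:} $(X^{\wedge i})^{\wedge j}=X^{\wedge ij}$ and
$(X_V)^{\wedge j}=(X^{\wedge j})_V$.
\item \textbf{Triangle inequality:} $h(X-Y)+h(Z)\le h(X+Z)+h(Y+Z)$.
\item \textbf{Monotonicity:} $J(Y;X+X')\le J(Y;X)$ and $J(Y/V;X/V)\le J(Y;X)$.
Enlarging the side information of $Y$ does not increase $J(Y;X)$.
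\item \textbf{Subadditivity:} $J(Y^{*j};X)\le jJ(Y;X)$ and
$J(Y;X^{\wedge j})\le jJ(Y;X)$.
\item \textbf{Diminishing returns:} $J(X;X^{*j})\le\frac1j\log|G|$ and
$J(-X^{\wedge j};X)\le\frac1j\log|G|$.
\end{itemize}
\end{lem}
\begin{proof}
The first two items follow from the definitions. The third is the entropic Ruzsa
triangle inequality \cite[Appendix~A]{GGMT25}, averaged over the side information.
Monotonicity follows from data processing and the fact that conditioning reduces
entropy. It gives $J(Y+Y';X)=J(Y;X+Y')+J(Y';X)\le J(Y;X)+J(Y';X)$. Next, given the
original side information, $J(Y;X^{\wedge j})=\II(Y;Y+X_1,\dots,Y+X_j)$, and these
$j$ observations are independent given $Y$. This proves subadditivity. Finally,
\[
J(X;X^{*i})=h(X^{*(i+1)})-h(X^{*i}),\qquad
J(-X^{\wedge i};X)=h(X^{\wedge i})-h(X^{\wedge(i+1)}).
\]
Both are nonincreasing in $i$ by monotonicity, and both sum over $i\le j$ to at
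most $\log|G|$.
\end{proof}

For random variables without side information, the \emph{Ruzsa distance} is
$\dist[X;Y]:=\HH(X-Y)-\frac12\HH(X)-\frac12\HH(Y)$, computed with independent
copies. It is nonnegative, symmetric and translation invariant, and it satisfies
the triangle inequality. We quote three results.

\begin{thm}[{Entropic Polynomial Freiman--Ruzsa \cite[Theorem 1.8]{GGMT25}}]
\label{thm:pfr}
For every random variable $X$ on $\F_2^r$ there is a subspace $V$ with
$\dist[X;U_V]\le6\dist[X;X]$.
\end{thm}

\begin{lem}[{Entropic Balog--Szemer\'edi--Gowers \cite[Lemma A.2]{GGMT25}}]
\label{lem:bsg}
Let $T_1,T_2$ be jointly distributed on $\F_2^r$ and let $T_3=T_1+T_2$. Then
\[
\E_{t\sim T_3}\dist[(T_1\mid T_3=t);(T_2\mid T_3=t)]
\le3\,\II(T_1;T_2)+2\HH(T_3)-\HH(T_1)-\HH(T_2).
\]
\end{lem}

\begin{thm}[Kashin's Representation \cite{Kas77,LV10}]\label{thm:kashin}
There is an absolute constant $K_0$ such that, for every $d$, some
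$\Phi\in\R^{d\times2d}$ with orthonormal rows has the following property. Every
$x\in\R^d$ equals $\Phi a$ for some $a$ with $\|a\|_\infty\le K_0\|x\|_2/\sqrt d$.
\end{thm}

\section{Sums of Independent Messages}\label{sec:mix}

A random walk mixes slowly if its step has little entropy in some quotient of the
group. We show that, at modulus $m$, this is the only obstruction up to a factor of
$\tilde O(m^2)$.

\begin{defn}
Let $0<\lambda\le1$. A source $Y$ on $G$ is \emph{$\lambda$-spread} if
$h(Y/V)\ge\lambda\log|G/V|$ for all $V\le G$. A source $X$ is
\emph{$\lambda$-informative} if $\log|V|-h(X_V)\ge\lambda\log|V|$ for all $V\le G$.
\end{defn}

The first property passes to quotients and the second to restrictions. Both pass
from $X$ to $X^\pm$.

\begin{thm}[Mixing at Modulus $m$]\label{thm:mix}
Let $G$ have modulus $m=2^B$, let $Y$ be a $\lambda$-spread source on $G$, and let
$q\ge1$ be an integer. Then $h(Y^{*L})\ge(1-2^{-q})\log|G|$ for some positive
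integer
\[
L\le C\,m^2B^3q^4\cdot\lambda^{-1}\log(2/\lambda).
\]
\end{thm}

The bound does not depend on the size of $G$. This is why no factor of $\log d$
appears in Theorem~\ref{thm:lower}.

\subsection{Modulus Two}

We first show that a lower bound on $J$ for subspaces implies one for all sources.

\begin{prop}[From Subspaces to Sources]\label{prop:extremal}
There is an absolute constant $A\ge1$ such that the following hold for all sources
$W,X$ on $\F_2^r$ and all integers $\ell\ge1$.
\begin{itemize}
\item[(a)] If $J(U_V;W)\ge\frac14\dim V$ for all subspaces $V$, then
$h(X)\le A\big(\ell J(X;W)+2^{-\ell}r\big)$.
\item[(b)] If $W$ is $\frac14$-spread, then
$\gap(X)\le A\big(\ell J(W;X)+2^{-\ell}r\big)$.
\end{itemize}
\end{prop}
\begin{proof}
We prove both parts together. In case (a) put $w=h$ and $F(X)=J(X;W)$. In case (b)
put $w=\gap$ and $F(X)=J(W;X)$. Since $J(W;U_V)=h(W/V)$, the hypothesis in both
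cases reads
\begin{equation}\label{eq:hyp}
w(U_V)\le4F(U_V)\quad\text{for all subspaces }V.
\end{equation}
Call $X^{*2}$ and $X^{\wedge2}$ the \emph{children} of $X$. By
Lemma~\ref{lem:calc}, their values of $w$ average to $w(X)$, and each has
$F\le2F(X)$. The \emph{heavy} child is $X^{*2}$ in case (a) and $X^{\wedge2}$ in
case (b); the other child is \emph{light}. Let $s(X)$ be the value of $w$ at the
light child. Then $0\le s(X)\le w(X)$, and the heavy child has $w=2w(X)-s(X)$.

\emph{Step 1: the average of $s$ grows unless $F$ is large.}
Let $P=(X^{\wedge2})^{*2}$ and $\Gamma=h((X^{*2})^{\wedge2})-h(P)$. Then
\begin{equation}\label{eq:growth}
s(X^{*2})+s(X^{\wedge2})=2s(X)+\Gamma .
\end{equation}
In case (a) this follows from $h((X^{\wedge2})^{\wedge2})=2h(X^{\wedge2})-h(P)$.
In case (b) it follows from $h((X^{*2})^{*2})=2h(X^{*2})-h((X^{*2})^{\wedge2})$.

Take four independent copies of $X$ with joint side information $u$. Put
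\[
S=X_1+X_2+X_3+X_4,\quad T_1=X_1+X_3,\quad T_2=X_2+X_3,\quad T_3=X_1+X_2 ,
\]
so that $T_3=T_1+T_2$. The source $P$ is $T_1$ with side information
$v=(T_3,S,u)$. Permuting the first three copies permutes the $T_i$. Hence
$\HH(T_i\mid S,u)=h((X^{*2})^{\wedge2})$ for all $i$, and
$\II(T_i;T_j\mid S,u)=\Gamma$ for all $i\ne j$. Let $P^{(v)}$ have the conditional
law of $T_1$ given $v$. The conditional law of $T_2$ is a translate of it. Applying
Lemma~\ref{lem:bsg} given $(S,u)$ and averaging gives
$\E_v\dist[P^{(v)};P^{(v)}]\le3\Gamma$. By Theorem~\ref{thm:pfr} there are
subspaces $V_v$ for which $\delta_v:=\dist[P^{(v)};U_{V_v}]$ satisfies
$\E_v\delta_v\le18\Gamma$.

Fix $v$, and write $Q=P^{(v)}$ and $U=U_{V_v}$. The two numbers $\HH(Q+U)-\HH(Q)$
and $\HH(Q+U)-\HH(U)$ are nonnegative and sum to $2\delta_v$. So
$w(Q)\le w(U)+2\delta_v$. By monotonicity,
\[
h(W+U)\le h(W+Q+U)\le h(W+Q)+\HH(Q+U)-\HH(Q),
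\]
which gives $F(U)\le F(Q)+2\delta_v$ in both cases. With \eqref{eq:hyp} we get
$w(Q)\le4F(Q)+10\delta_v$. Now average over $v$. We have $F(P)\le4F(X)$, and
$s(X)\le w(P)$ because $h(X^{\wedge2})\le h(P)\le h(X^{*2})$. Therefore
$s(X)\le16F(X)+180\Gamma$. With $\theta:=1+\frac1{360}$, equation
\eqref{eq:growth} yields
\[
\tfrac12\big(s(X^{*2})+s(X^{\wedge2})\big)\ge\theta s(X)-F(X).
\]
Let $\sigma_T(X)$ be the average of $s$ over the $2^T$ descendants of $X$ at depth
$T$. A descendant at depth $j$ has $F\le2^jF(X)$, and $\theta\le2$. Iterating gives
\begin{equation}\label{eq:sigma-lower}
\sigma_T(X)\ge\theta^Ts(X)-T2^TF(X).
\end{equation}

\emph{Step 2: summed over all scales, the growth is only linear.}
Let $X^{[0]}=X$ and let $X^{[t+1]}$ be the heavy child of $X^{[t]}$. Put
$s_t=s(X^{[t]})$. Since $0\le w\le r$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{t\ge0}2^{-t-1}s_t
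=\sum_{t\ge0}\big(2^{-t}w(X^{[t]})-2^{-t-1}w(X^{[t+1]})\big)=w(X).
\end{equation}
Consider a uniformly random path of length $T$ down from $X^{[t]}$. For $a<T$, it
takes $a$ heavy steps and then a light step with probability $2^{-a-1}$. At that
point $w=s_{t+a}$. From there on the mean of $w$ is preserved, and $s\le w$. Hence
\[
\sigma_T(X^{[t]})\le\sum_{a=0}^{T-1}2^{-a-1}s_{t+a}+2^{-T}s_{t+T}.
\]
By \eqref{eq:telescope}, it follows that
$\sum_t2^{-t-1}\sigma_T(X^{[t]})\le(T/2+1)w(X)$.

\emph{Step 3: comparison.}
Apply \eqref{eq:sigma-lower} to each $X^{[t]}$ and sum with weights $2^{-t-1}$.
Since $F(X^{[t]})\le\min\{2^tF(X),r\}$, we obtain
\[
(\theta^T-T/2-1)\,w(X)\le T2^T\big(\ell F(X)+2^{-\ell}r\big).
\]
Choose an absolute constant $T$ with $\theta^T\ge T/2+2$, and set $A=T2^T$.
\end{proof}

\begin{lem}[Sums Fill Up and Fibres Empty Out]\label{lem:binary}
For each $\lambda\in(0,1]$ there is a positive integer
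$L_\lambda\le C\lambda^{-1}\log(2/\lambda)$ such that the following hold on every
$\F_2^r$.
\begin{itemize}
\item[(a)] If $Y$ is $\lambda$-spread, then $Y^{*L_\lambda}$ is $\frac34$-spread.
\item[(b)] If $X$ is $\lambda$-informative, then
$h(X^{\wedge2^tL_\lambda})\le(25/26)^t\,r/4$ for all integers $t\ge0$.
\end{itemize}
\end{lem}
\begin{proof}
Take $\ell=\lceil\log(4A/\lambda)\rceil$ and
$L=L_\lambda=\lceil4A\ell/\lambda\rceil$, so that
$A(\ell/L+2^{-\ell})\le\lambda/2$.

(a) Let $Z=Y^{*L}$. The hypothesis passes to quotients, so it suffices to show that
$h(Z)\ge3r/4$. Choose $V$ to minimize $J(U_V;Z)-\frac14\dim V$. For $V'\ge V$,
\[
J(U_{V'/V};Z/V)=J(U_{V'};Z)-J(U_V;Z)\ge\tfrac14\dim(V'/V).
\]
So Proposition~\ref{prop:extremal}(a) applies with $W=Z/V$ in the quotient space,
whose dimension we call $r'$. By diminishing returns,
\[
\lambda r'\le h(Y/V)\le A(\ell r'/L+2^{-\ell}r')\le\lambda r'/2 .
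\]
Hence $V$ is the whole space. Comparing it with the zero subspace gives
$r-h(Z)-r/4\le0$.

(b) Let $W=X^{\wedge L}$. Choose $V$ to maximize $h(W_V)-\frac14\dim V$. For
$V'\le V$ we have $h(W_V/V')=h(W_V)-h(W_{V'})\ge\frac14\dim(V/V')$, so $W_V$ is
$\frac14$-spread on $V$. Also $W_V=(X_V)^{\wedge L}$, so
$J(W_V;X_V)\le\dim V/L$. Proposition~\ref{prop:extremal}(b) in the space $V$ gives
\[
\lambda\dim V\le\dim V-h(X_V)\le\tfrac12\lambda\dim V .
\]
Hence the maximizer is the zero subspace, which means that
\begin{equation}\label{eq:thin}
h(W_V)\le\tfrac14\dim V\quad\text{for all subspaces }V.
\end{equation}
In particular $h(W)\le r/4$. Property \eqref{eq:thin} passes from $W$ to
$W^{\wedge2}$. It remains to show that it implies
$\Delta:=h(W)-h(W^{\wedge2})\ge h(W)/26$.

Write $W^{(u)}$ for the conditional laws of $W$. Then
$\Delta=\E\dist[W^{(u)};W^{(u')}]$ for independent $u,u'$. Fix $u'$ with
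$\E_u\dist[W^{(u)};W^{(u')}]\le\Delta$. By the triangle inequality,
$\dist[W^{(u')};W^{(u')}]\le2\Delta$. Theorem~\ref{thm:pfr} gives a subspace $V$
with $\dist[W^{(u')};U_V]\le12\Delta$. Using the triangle inequality again, and
then \eqref{eq:thin},
\[
26\Delta\ge2\,\E_u\dist[W^{(u)};U_V]=h(W/V)+\dim V-h(W_V)
\ge h(W/V)+h(W_V)=h(W).\qedhere
\]
\end{proof}

\subsection{Larger Moduli}

Two observations through Gaussian noise reduce the variance by a factor of two,
which is half a bit of entropy per coordinate. The next lemma is an analogue for
arbitrary noise. The constant $2$ in it becomes the exponent in $m^2$.

\begin{lem}[Half a Bit per Doubling]\label{lem:half}
Every symmetric source $X$ on a finite abelian group $G$ satisfies
\[
h(X/2G)\le2\big(h(X)-h(X^{\wedge2})\big)+h(X_{G[2]}).
\]
\end{lem}
\begin{proof}
All entropies below are conditional on the side information of two copies
$X_1,X_2$. The variables $X_1+X_2$ and $X_1-X_2$ agree modulo $2G$, and they have
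equal entropy by symmetry. Hence
\[
2\HH(X_1-X_2)\ge\HH(X_1+X_2,\,X_1-X_2)+\HH(X_1+X_2\bmod2G).
\]
The last term is at least $h(X/2G)$. The pair determines $2X_1$, so its entropy is
at least
\[
\HH(2X_1)+\HH(X_1+X_2\mid X_1)=\big(h(X)-h(X_{G[2]})\big)+h(X).
\]
Now substitute $\HH(X_1-X_2)=2h(X)-h(X^{\wedge2})$.
\end{proof}

We deduce that a step which is spread merely modulo two adds entropy to every
source that is far from uniform.

\begin{prop}[Entropy Production]\label{prop:production}
Let $G$ have modulus $m=2^B$. Let $Z$ be a symmetric source on $G$ such that $Z/2G$
is $\frac14$-spread. Then, for every source $X$ and every integer $q\ge1$,
\[
\gap(X)\le2^{-q}\log|G|+Cm^2B^3q^2\cdot J(Z;X).
\]
\end{prop}
\begin{proof}
First suppose that $X$ is $\lambda$-informative, with $2^{-q}\le\lambda\le1$. We
claim that
\begin{equation}\label{eq:informative}
\lambda\log|G|\le Cm^2B^3q\cdot J(Z;X).
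\end{equation}
Since $J(Z;-X)=J(-Z;X)=J(Z;X)$, we may replace $X$ by $X^\pm$ and so assume that
$X$ is symmetric. The groups $G/2G$ and $G[2]$ are vector spaces over $\F_2$ of the
same dimension $r$, and $\log|G|\le Br$.

Let $W_t=X^{\wedge2^tL_\lambda}$. Lemma~\ref{lem:binary}(b), applied to
$X_{G[2]}$, gives $\sum_{t\ge0}h((W_t)_{G[2]})\le7r$. Apply Lemma~\ref{lem:half} to
$W_t$ and sum over $0\le t<T:=2B+8$. This gives
\[
\sum_{t<T}h(W_t/2G)\le2Br+7r=(T-1)r .
\]
So some $t<T$ has $r-h(W_t/2G)\ge r/T$. Apply
Proposition~\ref{prop:extremal}(b) in $G/2G$ with $\ell=\lceil\log(2AT)\rceil$, and
then monotonicity and subadditivity:
\[
\frac r{2T}\le A\ell\,J(Z/2G;W_t/2G)\le A\ell\,J(Z;W_t)
\le A\ell\,2^TL_\lambda\,J(Z;X).
\]
Here $2^T=256m^2$, both $T$ and $\ell$ are $O(B)$, and $L_\lambda=O(q/\lambda)$.
This proves \eqref{eq:informative}.

For a general source $X$, define
\[
\varphi(V)=\log|V|-h(X_V),\qquad
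\psi(\lambda)=\min_{V\le G}\big(\varphi(V)+\lambda\log|G/V|\big).
\]
For $V\le V'$ the chain rule gives
\begin{equation}\label{eq:phi}
\varphi(V')-\varphi(V)=\log|V'/V|-h\big((X/V)_{V'/V}\big).
\end{equation}
Taking $V'=G$ shows that $\psi(1)=\varphi(G)=\gap(X)$. The zero subgroup shows that
$\psi(2^{-q})\le2^{-q}\log|G|$.

Let $V$ attain $\psi(\lambda)$. By \eqref{eq:phi}, $X/V$ is $\lambda$-informative
on $G/V$. The source $Z/V$ inherits both hypotheses on $Z$, because its reduction
modulo two is a quotient of $Z/2G$. So \eqref{eq:informative} in $G/V$ and
monotonicity give
\[
\psi(2\lambda)-\psi(\lambda)\le\lambda\log|G/V|\le Cm^2B^3q\cdot J(Z;X).
\]
Sum this over $\lambda=2^{-1},\dots,2^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Write $g=\log|G|$ and $Z=(Y^\pm)^{*L_\lambda}$. The source $Z$ is symmetric, and
$Z/2G$ is $\frac34$-spread by Lemma~\ref{lem:binary}(a). Let
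$e_i=\gap(Z^{*i})-2^{-q-2}g$. Proposition~\ref{prop:production}, with $q+2$ in
place of $q$, gives $e_i\le M(e_i-e_{i+1})$, where $1\le M=O(m^2B^3q^2)$. Hence
$e_{i+1}\le(1-1/M)e_i$. For some $j=O(MqL_\lambda)$ we therefore have
\[
\gap\big((Y^\pm)^{*j}\big)\le\delta:=2^{-q-1}g .
\]
It remains to remove the signs. Given the signs, $(Y^\pm)^{*j}$ is a sum of at most
$j$ copies of $Y$ and at most $j$ copies of $-Y$. Further independent summands
cannot decrease entropy. So the difference of two independent copies of $Y^{*j}$
has gap at most $\delta$. Apply the triangle inequality to these two copies and
$Y^{*ij}$. It gives
\[
\gap(Y^{*(i+1)j})-\delta\le\tfrac12\big(\gap(Y^{*ij})-\delta\big)
\qquad\text{for all }i\ge1 .
\]
Thus $L=(q+2)j$ satisfies $\gap(Y^{*L})\le\delta+2^{-q-1}g=2^{-q}g$.
\end{proof}

\section{Communication Lower Bound}\label{sec:lower}

In this section $G$ has modulus $m=2^B$. We first find the subgroup described in
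Section~\ref{sec:main}. We then bound what the aggregate reveals about a sum of
random vectors, and finally reduce Theorem~\ref{thm:lower} to that bound.

\subsection{Finding the Subgroup}

Theorem~\ref{thm:mix} concerns identically distributed summands, but the clients
may use different encoders. We handle this by adding their messages in a random
order.

\begin{lem}[Decomposition of Independent Messages]\label{lem:subgroup}
Let $Y_1,\dots,Y_k$ be independent random variables on $G$. Let
$K=\min\{k,\,C_2m^2\log^9(2k)\}$, where $C_2$ is a large absolute constant. There
are a subgroup $V$ and a partition $[k]=R_1\cup R_2$ such that, writing
$M_i=Y_i\bmod V$ and $M=(M_1,\dots,M_k)$,
\[
\sum_{i=1}^k\HH(M_i)\le K\log|G|
\quad\text{and}\quad
\sum_{a=1}^2\Big(\log|V|-\HH\Big(\sum_{i\in R_a}Y_i\;\Big|\;M\Big)\Big)
\le\frac{4\log|G|}k .
\]
\end{lem}
\begin{proof}
If $K=k$, take $V=0$ and any partition. Otherwise $k>K\ge m$, and so $B\le\log k$.
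Choose $V$ to minimize $\sum_i\HH(Y_i\bmod V)+K\log|V|$. Comparing with the
subgroup $G$ gives the first inequality.

Consider the sources $Y_i'=(Y_i)_V$ on $V$. Let $Y$ be $Y_i'$ for a uniformly random
index $i$, with the index included in the side information. For $V'\le V$, the
choice of $V$ gives
\[
k\cdot h(Y/V')=\sum_i\big(\HH(Y_i\bmod V')-\HH(Y_i\bmod V)\big)\ge K\log|V/V'| .
\]
So $Y$ is $(K/k)$-spread on $V$. Theorem~\ref{thm:mix} with
$q=\lceil\log k\rceil$ gives an $L\le Cm^2\log^8(2k)\cdot k/K$ with
$h(Y^{*L})\ge(1-1/k)\log|V|$. For large $C_2$ we have
$L+1\le\lfloor k/2\rfloor/\ln k$. By subadditivity, every source $X$ on $V$
satisfies
\begin{equation}\label{eq:drift}
L\cdot J(Y;X)\ge J(Y^{*L};X)\ge(1-1/k)\log|V|-h(X).
\end{equation}

For $R\subseteq[k]$ let $Z_R=\sum_{i\in R}Y_i'$, so that
$h(Z_R)=\HH(\sum_{i\in R}Y_i\mid M)$. Let $a_t$ be the average of $h(Z_R)$ over
sets of size $t$. For $t\ge1$, draw a uniform $R$ of size $t$ and an independent
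uniform $i\in[k]$. Form $R^-$ from $R$ by deleting $i$ if $i\in R$, and a uniformly
random element otherwise. Given $i$, the set $R^-$ is a uniform $(t-1)$-subset of
$[k]\setminus\{i\}$. Recall that $J$ always uses independent copies of its two
arguments. By monotonicity,
\[
\E\,J(Y;Z_R)=\E\,J(Y_i';Z_R)\le\E\,J(Y_i';Z_{R^-})=a_t-a_{t-1}.
\]
Put $e_t=(1-1/k)\log|V|-a_t$. Then \eqref{eq:drift} gives
$e_t\le L(e_{t-1}-e_t)$, and so $e_t\le(1-\frac1{L+1})^t\log|V|$. For
$t\ge\lfloor k/2\rfloor$ it follows that $\log|V|-a_t\le2\log|V|/k$. A random
partition into sets of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ therefore
satisfies the second inequality in expectation, so some partition satisfies it.
\end{proof}

\subsection{Variance Explained by the Aggregate}

\begin{prop}[Explained Variance]\label{prop:variance}
Let $X_1,\dots,X_k$ be independent and uniform on $\{-1,+1\}^d$. Let
$f_i:\{-1,+1\}^d\to G$ be arbitrary functions, and let $Z=\sum_if_i(X_i)$. Then
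\[
\E\,\Big\|\E\Big[\sum_iX_i\;\Big|\;Z\Big]\Big\|_2^2
\le C\min\{k,\;m^2\log^9(2k)\}\cdot\log|G| .
\]
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:subgroup} to $Y_i=f_i(X_i)$. Let $R$ be one part of the
partition and $R'$ the other. Write $X_R=(X_i)_{i\in R}$ and
$S_R=\sum_{i\in R}X_i$. Given $M$, the aggregate $Z$ lies in a known coset of $V$.
Hence
\begin{equation}\label{eq:leak}
\II(X_R;Z\mid M)=\HH(Z\mid M)-\HH(Z\mid M,X_R)
\le\log|V|-\HH\Big(\sum_{i\in R'}Y_i\;\Big|\;M\Big).
\end{equation}

Fix a coordinate $j$. Let $\mathcal F_j$ consist of $M$ and the first $j-1$
coordinates $X_{i,<j}$ of each $X_i$ with $i\in R$. Given $\mathcal F_j$, the signs
$X_{ij}$ with $i\in R$ are independent, with means
$\mu_{ij}=\E[X_{ij}\mid M_i,X_{i,<j}]$. Write
\[
S_{R,j}=\sum_{i\in R}\mu_{ij}+N_j,\qquad N_j:=\sum_{i\in R}(X_{ij}-\mu_{ij}).
\]
The $\mu_{ij}$ have mean zero and are independent across $i$. Also
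$\E[N_j\mid\mathcal F_j]=0$. By Jensen's inequality and orthogonality,
\[
\E\big[\E[S_{R,j}\mid Z]^2\big]\le\E\big[\E[S_{R,j}\mid Z,\mathcal F_j]^2\big]
=\sum_{i\in R}\E\mu_{ij}^2+\E\big[\E[N_j\mid Z,\mathcal F_j]^2\big].
\]
Pinsker's inequality gives $\E\mu_{ij}^2\le2\,\II(X_{ij};M_i\mid X_{i,<j})$.
Hoeffding's lemma gives $\E[e^{tN_j}\mid\mathcal F_j]\le e^{kt^2/2}$ for all real
$t$. By the Donsker--Varadhan inequality, a change of measure of relative entropy
$\kappa$ therefore moves the mean of $N_j$ by at most $\sqrt{2k\kappa}$. Applying
this to the conditional laws given $Z$ yields
\[
\E\big[\E[N_j\mid Z,\mathcal F_j]^2\big]
\le2k\,\II\big((X_{ij})_{i\in R};Z\mid\mathcal F_j\big).
\]
(Both inequalities hold in nats, and hence also in bits.) Summing over $j$ with the
chain rule,
\[
\E\|\E[S_R\mid Z]\|_2^2\le2\sum_{i\in R}\HH(M_i)+2k\,\II(X_R;Z\mid M).
\]
Finally, combine the two parts using $\|a+b\|_2^2\le2\|a\|_2^2+2\|b\|_2^2$. By
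\eqref{eq:leak} and Lemma~\ref{lem:subgroup}, the total is at most
$(4K+16)\log|G|$.
\end{proof}

\begin{rem}[Joint Encoding Helps]\label{rem:joint}
Some logarithmic factor in Proposition~\ref{prop:variance} is necessary, and it
comes from the dimension. Let $m=2$. If $d=1$, then $Z$ is an affine function of $k$
uniform bits. Each bit is either determined by $Z$ or independent of it, so the
explained variance is at most $\log|G|$.

In contrast, let $k=2^d\ge4$, and let $f_i(x)$ be the basis vector indexed by $x$
in $G=\F_2^{k}$. The statistic $S'=\sum_{x:Z_x=1}x$ satisfies
$\E[S'\mid X_i]=(1-2/k)^{k-1}X_i$. Given its size, the set $\{x:Z_x=1\}$ is
uniformly random, so $\E\|S'\|_2^2\le kd$. By Cauchy--Schwarz, the explained
variance is $\Omega(kd)=\Omega(\log k\cdot\log|G|)$. So the cost of $d$ coordinates
can be asymptotically smaller than $d$ times the cost of one.
\end{rem}

\subsection{Putting Everything Together}

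\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Form $k$ disjoint groups of $b=\lfloor n/k\rfloor\ge n/(2k)$ clients. Draw
$X_1,\dots,X_k$ independently and uniformly from $\{-1,+1\}^d$. Give every client
in group $i$ the vector $X_i/\sqrt d$, and give the remaining clients zero.

By averaging, we can fix all the randomness of the protocol so that the mean squared
error on these inputs is at most $\mathcal E$. The aggregate is now
$Z=\sum_if_i(X_i)$, where $f_i$ is the sum of the encoders in group $i$. The
constant messages of the remaining clients are absorbed into $f_1$.

Multiplying the server's output by $\sqrt d/b$ gives an estimate of $S=\sum_iX_i$
from $Z$. Its mean squared error is at most
\[
d\mathcal E/b^2\le4dk^2\mathcal E/n^2\le kd/2 .
\]
The conditional expectation does at least as well, and $\E\|S\|_2^2=kd$. Hence
$\E\|\E[S\mid Z]\|_2^2\ge kd/2$. Proposition~\ref{prop:variance} completes the
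proof.
\end{proof}

\section{Analysis of the Mechanism}\label{sec:upper}

We treat in turn the tokens, a single noisy counter, and the whole protocol.

\subsection{Counting Modulo $m$}

\begin{lem}[Tokens]\label{lem:tokens}
Let $m\ge2$ be even, let $N\ge1$ be an integer, let $0<\beta\le\frac12$, and put
$\ell=\log(2N/\beta)$. For some $D_0\le C(\ell+N\ell^3/m^2)$ there are a
distribution on $\Z_m^{D_0}$ and a decoder with the following property. For every
integer $0\le T\le N$, the decoder recovers $T$ from the sum of $T$ independent
samples with probability at least $1-\beta$.
\end{lem}
\begin{proof}
Let $C_3$ be a large constant. First suppose that $m\ge C_3\ell$. Use levels
$j=0,\dots,\lceil\log N\rceil$, each with $w=\lceil C_3N\ell/m^2\rceil\le N$
coordinates. At each level $j$, with probability $2^{-j}$, a token adds one to a
uniformly random coordinate of that level.

Before reduction modulo $m$, a coordinate at level $j$ is binomial with mean
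$\mu_j=2^{-j}T/w\le m^2/(C_3\ell)$. By Bernstein's inequality it is within $m/10$
of $\mu_j$, except with probability $2e^{-C_3\ell/300}$. There are at most $3N^2$
coordinates, so this holds for all of them with probability at least $1-\beta$.

On that event we decode from the last level down. At the last level $\mu_j\le1$, so
the counts are less than $m$ and equal their residues. Suppose that we know a count
$\nu$ at level $j+1$. Every count at level $j$ is within $3m/10$ of $2\nu$, so it is
determined by its residue. The counts at level $0$ add up to $T$.

Now suppose that $m<C_3\ell$. The parity-check matrix of a BCH code provides
$\lceil N^2/\beta\rceil$ binary vectors of length $O(N\ell)$, any $2N$ of which are
linearly independent over $\F_2$. A token is $m/2$ times a uniformly random one of
these vectors. With probability at least $1-\beta$ the $T$ tokens are distinct, and
then their sum determines them. In this case $N\ell=O(N\ell^3/m^2)$.
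\end{proof}

\subsection{A Single Counter}

Fix a pair $(j,b)$ that Algorithm~\ref{alg:client} transmits, and drop the
subscripts. Thus $1/n\le\eta\le1$, $p=\min\{1,n\eta^2\}$, $\pi=(1-1/n)p$, and
$\tau=\eta/p=\max\{\eta,1/(n\eta)\}\le1$. Each client holds one bit. Let $T^+$ and
$T^-$ be the total numbers of tokens in the two blocks.

\begin{prop}[Properties of the Counter]\label{prop:counter}
The following hold.
\begin{itemize}
\item[(a)] Changing one client's bit changes the law of $(T^+,T^-)$ by at most
$C\alpha\eta^2$ in R\'enyi divergence of order $\alpha$, for all $\alpha>1$. The
same is true of the totals over any $n'$ or more clients.
\item[(b)] $(T^+-T^-)/\pi$ is an unbiased estimate of the sum of the bits, with
variance at most $18/\eta^2$.
\item[(c)] $\max\{T^+,T^-\}\le C\min\{n,n^2\eta^2\}\log^2n$ with probability at
least $1-n^{-2}$.
\end{itemize}
\end{prop}
\begin{proof}
(a) The noise of $n'$ clients adds up to $(A^++F,\,A^-+F)$. Here $A^\pm$ are
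geometric with mass proportional to $e^{-\tau a}$ at $a$, the variable $F$ is
Poisson with mean $\rho=(\ln n)^2/\tau^2$, and the three are independent. Let $P$ be
the law of this pair, and let $Q$ be its shift by $(1,0)$. Adding the other bits and
the remaining noise is postprocessing. So it suffices to compare $P$ with
$P'=(1-\pi)P+\pi Q$.

For integers $a,a'\ge0$,
\[
P(a,a')\propto e^{-\tau(a+a')}\sum_{f=0}^{\min\{a,a'\}}
\frac{(\rho e^{2\tau})^f}{f!},
\]
and the summands are proportional to the conditional law of $F$ given $(a,a')$.
Consider the ratio $R=Q/P=P(a-1,a')/P(a,a')$. It is always at most $e^\tau$. It
equals $e^\tau$ if $a>a'$, and it equals $e^{-\tau}\E[F\mid a,a']/\rho$ if
$a\le a'$. Therefore
\[
e^{-\tau}(1-\xi)\le R\le e^\tau,\qquad\text{where }
\xi:=\E[(1-F/\rho)_+\mid a,a']\in[0,1].
\]
The Poisson lower tail satisfies $\Pr[1-F/\rho\ge t]\le e^{-\rho t^2/2}$ for
$t\ge0$. By Jensen's inequality, $\xi$ has subgaussian norm $O(1/\sqrt\rho)$ under
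$P$.

Let $\Lambda=\ln(P'/P)=\ln(1-\pi+\pi R)$. Then
$\Lambda\le\pi(e^\tau-1)\le2p\tau$. In the other direction,
\[
1-\pi+\pi e^{-\tau}(1-\xi)\ge(1-\pi+\pi e^{-\tau})(1-\pi\xi)
\ge e^{-p\tau}\,n^{-p\xi}.
\]
The first inequality holds because the difference is
$\pi(1-\pi)(1-e^{-\tau})\xi\ge0$. The second uses convexity of the exponential, and
concavity of $t\mapsto\ln(1-(1-1/n)t)$ on $[0,1]$ at $t=p\xi$. Hence
$|\Lambda|\le2p\tau+p\xi\ln n$, which has subgaussian norm $O(p\tau)=O(\eta)$. It
follows that
\[
\ln\E_Pe^{t\Lambda}\le t\,\E_P\Lambda+Ct^2\eta^2\qquad\text{for all }t\in\R .
\]
Since $\E_Pe^\Lambda=1$, Jensen's inequality and the case $t=1$ give
$-C\eta^2\le\E_P\Lambda\le0$. The two R\'enyi divergences between $P$ and $P'$ are
$(\alpha-1)^{-1}\ln\E_Pe^{t\Lambda}$ with $t=\alpha$ and with $t=1-\alpha$. Both
are $O(\alpha\eta^2)$ for $\alpha\ge2$. Monotonicity in $\alpha$ covers
$1<\alpha<2$.

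(b) The Poisson noise cancels. Each of the two negative binomial totals has shape
$n/n'\le2$, and hence variance at most $2/\tau^2$. They have equal means, so the
estimate is unbiased. Its variance is at most $n(1-\pi)/\pi+4/(\pi\tau)^2$. Recall
that $\pi\ge p/2$. The first term is at most $2$ if $p=1$, and at most
$2n/p=2/\eta^2$ otherwise. The second term is at most $16/\eta^2$.

(c) Let $\kappa=np=\min\{n,n^2\eta^2\}\ge1$. Then
$1/\tau\le1/\tau^2=\min\{\eta^{-2},n^2\eta^2\}\le\kappa$. Each total is dominated
by the sum of a binomial variable of mean $\kappa$, two geometric variables of mean
at most $\kappa$, and a Poisson variable of mean at most $2\kappa\ln^2n$. The
standard tail bounds for these laws give the claim.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the tokens of Lemma~\ref{lem:tokens} with $\beta=n^{-2}$ and
$N=\lceil C\min\{n,n^2\varepsilon^2/d\}\log^2n\rceil$, where $C$ is the constant in
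Proposition~\ref{prop:counter}(c).

\emph{Privacy.} The tokens are independent and identically distributed. So the
aggregate is a randomized function of the totals $T^\pm_{j,b}$, and this function
does not depend on the inputs. The counters use independent randomness. By
Proposition~\ref{prop:counter}(a), composition and postprocessing \cite{BS16}, the
divergence of order $\alpha$ is at most
\[
2d\sum_{b\ge1}C\alpha\eta_b^2=2C\alpha\varepsilon^2/C_1^2
\le\tfrac12\alpha\varepsilon^2
\]
for large $C_1$. The same argument applies to any $n'$ or more clients.

\emph{Accuracy.} Consider a transmitted digit. Both of its blocks are decoded
correctly except with probability $3n^{-2}$. Clipping cannot increase the error, and
it bounds the error by $n$. So $\hat y_{j,b}$ has mean squared error at most
$18/\eta_b^2+3\le21/\eta_b^2$. A digit that is not transmitted is estimated by zero,
with error at most $n<1/\eta_b$. By Minkowski's inequality, the root mean squared
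error of $\hat y_j$ is at most
$\sqrt{21}\sum_{b\ge1}2^{-b}/\eta_b=O(\sqrt d/\varepsilon)$. Since $\Phi$ has
operator norm one, the error of the output is at most
$(4K_0^2/d)\cdot2d\cdot O(d/\varepsilon^2)=O(d/\varepsilon^2)$.

\emph{Communication.} At most $2\log n$ values of $b$ satisfy $n\eta_b\ge1$. So
there are at most $8d\log n$ blocks. Each has $O(\log n+N\log^3n/m^2)$ coordinates.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The cost of secure aggregation depends on the structure of the group as well as on
its size. At bit-width $B$, one coordinate can serve about $4^B$ clients, and no
encoding improves on this by more than logarithmic factors. Privacy does not change
the trade-off, apart from setting the target accuracy.

We leave open (a) extending Theorem~\ref{thm:lower} to moduli that are not powers of
two, where our reduction to $G/2G$ and $G[2]$ does not apply; (b) finding the
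correct power of the logarithm in Proposition~\ref{prop:variance}, which for $m=2$
lies between one and nine; (c) obtaining constants that are meaningful at practical
bit-widths; and (d) deciding whether several adaptive rounds of aggregation can
reduce the total communication at a small modulus.

\end{document}
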